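# On the Convergence of the Distributionally Robust Kalman Filter: A Short Proof with a Corrected Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein distributionally robust (DR) Kalman filter replaces its prior covariance at every step by a least-favorable one. Jang, Hakobyan and Yang state that this filter converges whenever the ambiguity radius is at most a threshold $\theta_{\max}$. Their setting is an observable system with stationary positive definite nominal covariances and no ambiguity in the measurement noise. The threshold depends on a constant $\phi_N$, which they introduce by an existence statement and then compute by a search. We prove their theorem for every $\phi_N$ below an explicit, conservative bound. We also show that it is false for the value returned by the search: on a three-state system, the covariance and the gain oscillate forever. Our convergence proof is elementary and compares two runs of the filter over a single step. It needs only detectability and gives a geometric rate.

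## 1 Introduction

The Kalman filter [1] can be run with a constant gain because its covariance recursion converges [2]. Its design presumes known noise statistics. DR state estimation weakens this requirement by guarding against all distributions near a nominal one.

Wasserstein ambiguity sets were used for this purpose in [3, 4], and a bicausal variant was developed in [5]. Jang, Hakobyan and Yang [6] study a filter that solves the static problem of [4] at every step, with a ball around the current prior. Formulations that place the ambiguity on the noise laws, either over the whole horizon [7, 8] or stage by stage [9], lead to different filters and are not treated here.

Convergence proofs for robust filters often build on Bougerol's observation that Riccati mappings are contractions [10]. Levy and Zorzi [11] applied this idea to risk-sensitive filters, and Zorzi [12] applied it to divergence-based robust filters. The main theorem of [6], Theorem 2 there, is argued along the lines of [12]. The filter is embedded in a Krein space and downsampled in blocks of $N$ steps. Two block Gramians are then analyzed so that a contraction theorem of Lee and Lim [13] can be invoked. We know of no other proof for this recursion.

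That theorem has two readings, according to how its constant $\phi_N$ is chosen, and we settle both.

- **If $\phi_N$ is a constant whose existence is asserted, as in [6, Proposition 1], the theorem is true.** We prove all of its conclusions, from every positive definite initial covariance, for every $\phi_N$ below an explicit bound (Theorem 1 and Corollary 1).
- **If $\phi_N$ is the value computed by the search described in [6], the theorem is false** (Proposition 1). We therefore do not recover the computed radius, and no proof can.

Our proof uses the contraction idea but none of the machinery above, and no result of [6]. In square-root coordinates, the adversary's move is a normalized gradient step whose length is the radius. For a small radius, this step separates two covariances by a factor of at most $1/\rho$, for an explicit $\rho<1$. The ordinary Riccati step then brings them closer by a factor $\rho^2$. The only fact we take from filtering theory is that the ordinary algebraic Riccati equation has a solution.

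Section 2 fixes the setting, and Section 3 describes the least-favorable covariance. Section 4 states the convergence results, Section 5 gives the counterexample, and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the Löwner order. A *factor* of $P\succeq0$ is a square matrix $X$ with $XX^\top=P$. The factors of $P$ are the matrices $P^{1/2}O$ with $O$ orthogonal.

For $P,P'\succ0$ with factors $X,X'$, define
$$
\delta(P,P'):=\|X^{-1}(P-P')X'^{-\top}\|=\|(X'^{-1}X)^\top-X^{-1}X'\|. \tag{1}
$$
The value does not depend on the choice of factors. Its square is twice the Jeffreys (symmetrized Kullback–Leibler) divergence between $\mathcal N(0,P)$ and $\mathcal N(0,P')$. We will not need a triangle inequality for $\delta$.

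### 2.2 Problem Setup

The system is
$$
x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,\qquad x_t\in\mathbb R^n .
$$

**Assumption 1.** The nominal distributions are Gaussian. The nominal covariances of $w_t$ and $v_t$ are constant matrices $W\succ0$ and $V\succ0$. The ambiguity radius is $\theta\ge0$ for the prior state and zero for the measurement noise.

**Assumption 2.** The pair $(A,C)$ is detectable.

Let $J:=C^\top V^{-1}C$. For a prior covariance $S\succeq0$, put
$$
L(S):=(I+SJ)^{-1},\qquad D(S):=L(S)^\top L(S)\succ0 .
$$
The posterior covariance and the ordinary Riccati mapping are
$$
F(S):=S-SC^\top(CSC^\top+V)^{-1}CS=L(S)S,\qquad R(S):=AF(S)A^\top+W .
$$
For $S\succ0$ we have $F(S)=(S^{-1}+J)^{-1}$, so $F$ and $R$ preserve the order.

We abbreviate $L=L(S)$, $L'=L(S')$, and so on. Since $F(S')=S'L'^\top$, we obtain the classical difference identity (see, e.g., [14])
$$
F(S)-F(S')=L\big[S(I+JS')-(I+SJ)S'\big]L'^\top=L(S-S')L'^\top. \tag{2}
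$$

Under Assumptions 1 and 2, the equation $\Pi=R(\Pi)$ has a positive semidefinite solution $\Pi$ [2, Chapter 4]. It satisfies $\Pi\succeq W$.

### 2.3 Wasserstein Ambiguity Sets in Factor Form

The 2-Wasserstein distance between Gaussians with equal means and covariances $S,P$ is the Bures–Wasserstein distance
$$
\mathcal B(S,P):=\Big(\operatorname{Tr}\big[S+P-2(P^{1/2}SP^{1/2})^{1/2}\big]\Big)^{1/2}=\min_{Z:\,ZZ^\top=S}\|Z-P^{1/2}\|. \tag{3}
$$
The second expression is standard [15]. It holds because the maximum of $\operatorname{Tr}[P^{1/2}S^{1/2}O]$ over orthogonal $O$ is the sum of the singular values of $P^{1/2}S^{1/2}$.

## 3 Distributionally Robust Kalman Filter

Call $S$ *least favorable* for $P\succ0$ if it maximizes $\operatorname{Tr}F(S)$ subject to $S\succeq0$ and $\mathcal B(S,P)\le\theta$. By (3), these are the matrices $ZZ^\top$ for which $Z$ solves
$$
\max\big\{\operatorname{Tr}F(ZZ^\top):\ \|Z-P^{1/2}\|\le\theta\big\}. \tag{4}
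$$
A solution exists by compactness.

Starting from $P_0\succ0$, the filter of [6] chooses $S_t$ least favorable for $P_t$ and sets
$$
K_t=S_tC^\top(CS_tC^\top+V)^{-1},\qquad P_{t+1}=R(S_t). \tag{5}
$$
In the notation of [6], $P_t=\hat\Sigma^-_{x,t}$, $S_t=\Sigma^{-,*}_{x,t}$, $K_t=K_t^*$ and $\theta=\theta_x$. A *fixed point* of (5) is a matrix $P\succ0$ such that $P=R(S)$ for some $S$ that is least favorable for $P$.

The following lemma recovers $P$ from $S$ explicitly.

**Lemma 1.** *Suppose Assumption 1 holds, and let $P\succ0$. For $Z\neq0$, define*
$$
G(Z):=D(ZZ^\top)Z,\qquad \nu(Z):=G(Z)/\|G(Z)\|.
$$
*Every solution $Z$ of (4) is nonzero and satisfies $Z-P^{1/2}=\theta\nu(Z)$. Moreover, if $S$ is least favorable for $P$, then $S\succ0$, and $Z-\theta\nu(Z)$ is a factor of $P$ for every factor $Z$ of $S$.*

The proof is in Appendix A. The lemma is a factor form of the relation $S=(I-\mu D)^{-1}P(I-\mu D)^{-1}$, with a scalar multiplier $\mu$, which is familiar from [3, 4].

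## 4 Steady-State Distributionally Robust Kalman Filter

### 4.1 Convergence of the DR Kalman Filter

We first record the assertion under study. The controllability hypothesis of [6] is omitted because it follows from $W\succ0$.

**Statement A** ([6, Theorem 2]). *Suppose Assumption 1 holds and $(A,C)$ is observable. Fix $N\ge n$ and $q\ge1$, let $\bar\Sigma_q:=R^q(W)$ be the $q$-th ordinary Riccati iterate, and set*
$$
\theta_{\max}:=\sqrt{\frac{\operatorname{Tr}\bar\Sigma_q}{1-\phi_N\lambda_{\max}(\bar\Sigma_q)}}-\sqrt{\operatorname{Tr}\bar\Sigma_q}. \tag{6}
$$
*Then, for all $\theta\in[0,\theta_{\max}]$ and $P_0\succ0$, the sequence $P_t$ converges to a unique fixed point of (5), and $S_t$ and $K_t$ converge to the corresponding steady-state values.*

The constant $\phi_N$ comes from [6, Proposition 1], which asserts that a suitable value exists in an interval $(0,\tilde\phi_N)$. The argument there requires a certain matrix $\Omega(\phi_N)$ to be positive definite, which is the case for all sufficiently small $\phi_N$. For computation, [6] prescribes a search that lowers $\phi$ from $\tilde\phi_N$ until $\Omega(\phi)\succeq0$. We need the formulas for $\tilde\phi_N$ and $\Omega$ only in the counterexample, and recall them in Appendix D.

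Our radius and rate are expressed through
$$
\alpha:=\lambda_{\min}(W),\qquad \beta:=\lambda_{\max}(\Pi),\qquad \kappa:=\frac{\beta}{\alpha}\ge1,\qquad \rho:=1-\frac1{4\kappa}.
$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and*
$$
0\le\theta\le\theta_*:=\frac{\alpha^2}{40\,\beta^{3/2}} .
$$
*Then (5) has exactly one fixed point $P_{ss}$, and exactly one matrix $S_{ss}$ is least favorable for $P_{ss}$. For every $P_0\succ0$ and every choice of least-favorable matrices $S_t$,*
$$
\|P_t-P_{ss}\|+\|S_t-S_{ss}\|+\|K_t-K_{ss}\|=O(\rho^t),
$$
*where $K_{ss}=S_{ss}C^\top(CS_{ss}C^\top+V)^{-1}$.*

**Corollary 1.** *Statement A holds, for all $N\ge n$ and $q\ge1$, whenever*
$$
0<\phi_N\le\frac{\alpha^2}{40\sqrt n\,\beta^3}.
$$

Both results are proved in Appendix C from the three estimates below.

### 4.2 One-Step Estimates

The first estimate drives every trajectory into the compact set
$$
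\mathcal T:=\{P:\ W\preceq P\preceq2\Pi\}.
$$

**Lemma 2.** *Under the hypotheses of Theorem 1, let $b\ge2$ and $W\preceq P\preceq b\Pi$, and let $S$ be least favorable for $P$. Then $S\preceq P/\rho$ and $W\preceq R(S)\preceq\rho b\Pi$.*

The second says that the ordinary Riccati step contracts $\delta$.

**Lemma 3.** *Under Assumptions 1 and 2, if $S,S'\succ0$ and $R(S),R(S')\in\mathcal T$, then*
$$
\delta(R(S),R(S'))\le\rho^2\,\delta(S,S').
$$

The third says that the adversary undoes only part of this contraction.

**Lemma 4.** *Under the hypotheses of Theorem 1, if $S$ and $S'$ are least favorable for $P\in\mathcal T$ and $P'\in\mathcal T$, respectively, then*
$$
\rho\,\delta(S,S')\le\delta(P,P').
$$

The three lemmas are proved in Appendix B.

## 5 A Counterexample for the Computed Radius

Let $\varepsilon=10^{-5}$ and
$$
A=\begin{bmatrix}0&8&0\\0&0&0\\0&0&0\end{bmatrix},\qquad
C=\begin{bmatrix}1&0&0\\0&0&10\end{bmatrix},\qquad
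W=\operatorname{diag}(\varepsilon^2,\varepsilon^2,\tfrac12),\qquad V=I_2. \tag{7}
$$
The rows of $C$ and $CA$ span $\mathbb R^3$, so this system meets the hypotheses of Statement A.

**Proposition 1.** *For the system (7) and all $N\ge3$ and $q\ge1$, the following hold.*

*(i) We have $\tilde\phi_N\ge2$, and $\Omega(\phi)\succ0$ for $0<\phi<32/33$. The search of [6] returns a value $\phi_N\in[32/33,1]$. Every $\phi_N\in[1/2,1]$ gives $\phi_N\lambda_{\max}(\bar\Sigma_q)<1$ and $\theta_{\max}>1/10$.*

*(ii) For $\theta=1/10$, $P_0=W$ and every choice of least-favorable matrices,*
$$
\begin{aligned}
&[P_t]_{11}\le4\cdot10^{-8}, &&[K_t]_{11}<0.004 &&\text{for even }t,\\
&[P_t]_{11}\ge1/4, &&[K_t]_{11}\ge1/5 &&\text{for odd }t.
\end{aligned}
$$

*Hence Statement A is false when $\phi_N$ is the value returned by the search.*

The proof is in Appendix D. The mechanism is a delayed negative feedback. When the first coordinate has tiny variance, the adversary spends most of its budget on the unmeasured second coordinate, and the dynamics pass that variance to the first. At the next step the first coordinate is the better target. The second is then left almost untouched, and the cycle restarts.

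**Remark 1.** Two steps of the argument in [6, Appendix C] are unjustified.

First, the required inequality $P_t^{-1}-S_t^{-1}\preceq\phi_NI$ is replaced by a trace inequality that follows from it but does not imply it. In the example, the $(2,2)$ entry of the left side exceeds $10^9$ at even times, while $\phi_N\le1$.

Second, the contraction estimate treats $P_t^{-1}-S_t^{-1}$ as a given parameter, although it varies with $P_t$. Lemma 4 is what controls this dependence in our proof.

## 6 Conclusions and Future Work

Under Assumptions 1 and 2, the DR Kalman filter converges geometrically to a unique steady state for every radius up to $\theta_*$. This proves the convergence theorem of [6] for an explicit range of $\phi_N$. The radius computed in [6] does not guarantee convergence.

The bound $\theta_*$ is conservative. On the two-state benchmark of [6], it is several orders of magnitude below the radius at which convergence was observed there. Sharper radii, and ambiguity in the measurement noise, are left for future work.

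## Appendix A: Proof of Lemma 1

By (2), the gradient of $Z\mapsto\operatorname{Tr}F(ZZ^\top)$ is $2G(Z)$. A solution $Z$ of (4) is nonzero because the optimal value is at least $\operatorname{Tr}F(P)>0$. Since $D\succ0$, the gradient at $Z$ is nonzero. A maximizer over a Euclidean ball at which the gradient is nonzero lies on the boundary, with the gradient along the outward normal. Thus $Z-P^{1/2}=\theta\nu(Z)$, which also holds trivially when $\theta=0$.

Every factor of $S=ZZ^\top$ has the form $ZO$ with $O$ orthogonal, and $\nu(ZO)=\nu(Z)O$. Hence $ZO-\theta\nu(ZO)=P^{1/2}O$ is a factor of $P$. Finally, $P^{1/2}=(I-\theta D/\|G\|)Z$ is invertible, so $Z$ is invertible and $S\succ0$. ∎

## Appendix B: Proofs of Lemmas 2–4

Put $\eta:=\theta/\sqrt\alpha$. The condition $\theta\le\theta_*$ reads $\eta\le1/(40\kappa^{3/2})$, and we have
$$
(1+\eta)^2\le\frac1\rho,\qquad 10\eta\sqrt\kappa\le1-\rho,\qquad 1-\frac1{2\kappa}\le\rho^2,\qquad W\succeq\frac{\Pi}{\kappa}. \tag{8}
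$$

**Proof of Lemma 2.** Write $S=ZZ^\top$ with $\|Z-P^{1/2}\|\le\theta$. Since $P\succeq\alpha I$, every vector $u$ satisfies
$$
|Z^\top u|\le|P^{1/2}u|+\theta|u|\le(1+\eta)|P^{1/2}u| .
$$
Thus $S\preceq P/\rho\preceq c\Pi$, where $c:=b/\rho\ge2$. Also $F(c\Pi)=c(\Pi^{-1}+cJ)^{-1}\preceq cF(\Pi)$. Using $R(\Pi)=\Pi$ and (8), we get
$$
W\preceq R(S)\preceq c(\Pi-W)+W\preceq c\big(\Pi-\tfrac12W\big)\preceq c\rho^2\Pi=\rho b\Pi. \qquad ∎
$$

**Proof of Lemma 3.** We have $LSL^\top=FS^{-1}F\preceq F$, because $S^{-1}\preceq F^{-1}$. Since $W\succeq R(S)/(2\kappa)$, it follows that
$$
ALSL^\top A^\top\preceq R(S)-W\preceq\rho^2R(S).
$$
So $\Gamma:=R(S)^{-1/2}ALS^{1/2}$ satisfies $\|\Gamma\|_2\le\rho$, and so does its analogue $\Gamma'$ for $S'$. By (2),
$$
R(S)^{-1/2}\big(R(S)-R(S')\big)R(S')^{-1/2}=\Gamma\,S^{-1/2}(S-S')S'^{-1/2}\,\Gamma'^\top .
$$
Taking norms proves the claim. ∎

**Proof of Lemma 4.** Choose the factors $Z=S^{1/2}$ and $Z'=Z\Lambda$, where $\Lambda:=(Z^{-1}S'Z^{-1})^{1/2}\succ0$. With $U:=\Lambda^{-1}-\Lambda$, we have
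$$
\Delta:=S-S'=ZUZ'^\top,\qquad d:=\delta(S,S')=\|U\|,\qquad \|\Lambda^{\pm1}-I\|\le d .
$$
The last bound holds because $1$ lies between $\lambda$ and $1/\lambda$ for each eigenvalue $\lambda$ of $\Lambda$.

By Lemma 1, $X:=Z-\theta\nu$ and $X':=Z'-\theta\nu'$ are factors of $P$ and $P'$, where $\nu=\nu(Z)$ and $\nu'=\nu(Z')$. Their singular values lie in $[\sqrt\alpha,\sqrt{2\beta}]$. Hence
$$
\|Z^{-1}\|_2\,\|Z'\|_2\le\frac{\sqrt{2\beta}+\theta}{\sqrt\alpha-\theta}\le2\sqrt\kappa .
$$

*Step 1: the two directions $\nu,\nu'$ are close.* The matrix $H:=JL=S^{-1}-S^{-1}FS^{-1}$ is symmetric and satisfies $0\preceq H\preceq S^{-1}$. So $\|Z^\top HZ\|_2\le1$, and likewise $\|Z'^\top H'Z'\|_2\le1$.

From $L^{-1}-L'^{-1}=\Delta J$ we get $L'-L=L\Delta H'=L'\Delta H$. Therefore
$$
D'-D=L^\top(L'-L)+(L'-L)^\top L'=D\Delta H'+H\Delta D' .
$$
For $G=DZ$ and $G'=D'Z'$, this gives
$$
G'-G=G(\Lambda-I)+GU\,(Z'^\top H'Z')+Z^{-\top}(Z^\top HZ)\,UZ'^\top G' ,
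$$
and so
$$
\|G'-G\|\le2d\|G\|+2\sqrt\kappa\,d\|G'\|\le2\sqrt\kappa\,d\,\big(\|G\|+\|G'\|\big).
$$
In the trace inner product, $\langle G-G',\nu-\nu'\rangle=\frac12(\|G\|+\|G'\|)\|\nu-\nu'\|^2$. Cauchy–Schwarz now yields the Dunkl–Williams inequality [16], and with it
$$
\|\nu-\nu'\|\le\frac{2\|G-G'\|}{\|G\|+\|G'\|}\le4\sqrt\kappa\,d .
$$

*Step 2: comparison of the divergences.* The relation $Z'=Z\Lambda$ gives
$$
X^{-1}X'=\Lambda+\theta X^{-1}(\nu\Lambda-\nu'),\qquad
X'^{-1}X=\Lambda^{-1}+\theta X'^{-1}(\nu'\Lambda^{-1}-\nu).
$$
In each formula the last term has norm at most $\eta(d+4\sqrt\kappa\,d)\le5\eta\sqrt\kappa\,d$. By (1) and (8),
$$
\delta(P,P')\ge\|\Lambda^{-1}-\Lambda\|-10\eta\sqrt\kappa\,d\ge\rho d. \qquad ∎
$$

## Appendix C: Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Lemma 4 with $P=P'$ shows that each $P\in\mathcal T$ has a unique least-favorable matrix $S(P)$. By Lemma 2, the mapping $r(P):=R(S(P))$ sends $\mathcal T$ into itself. Lemmas 3 and 4 give
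$$
\delta(r(P),r(P'))\le\rho^2\,\delta(S(P),S(P'))\le\rho\,\delta(P,P'),\qquad P,P'\in\mathcal T .
$$
On $\mathcal T$ we have $\alpha\,\delta(P,P')\le\|P-P'\|\le2\beta\,\delta(P,P')$, so
$$
\|r^t(P)-r^t(P')\|\le2\kappa\rho^t\|P-P'\| .
$$
Banach's theorem, applied to a high iterate of $r$, gives a unique fixed point $P_{ss}$ in $\mathcal T$. It attracts all of $\mathcal T$ at rate $O(\rho^t)$. Put $S_{ss}:=S(P_{ss})$.

Now take any trajectory of (5), and choose $b\ge2$ with $W\preceq P_1\preceq b\Pi$. Lemma 2 and induction give
$$
W\preceq P_t\preceq\max\{2,\rho^{t-1}b\}\,\Pi,\qquad t\ge1 .
$$
Thus $P_t$ enters $\mathcal T$ after finitely many steps, and $\|P_t-P_{ss}\|=O(\rho^t)$. Applying this to a constant trajectory shows that there is no other fixed point.

Finally, the matrices $S_t$ are bounded by Lemma 2, and $\delta(S_t,S_{ss})=O(\rho^t)$ by Lemma 4. Hence $\|S_t-S_{ss}\|=O(\rho^t)$. The gain is a smooth function of $S_t$, so it converges at the same rate. ∎

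**Proof of Corollary 1.** Since $W\preceq\Pi$ and $R$ preserves the order, $\bar\Sigma_q\preceq\Pi\preceq\beta I$. Also $\phi_N\beta\le1/40$, and $(1-x)^{-1/2}-1\le x$ for $0\le x\le1/2$. By (6),
$$
\theta_{\max}\le\sqrt{n\beta}\,\phi_N\beta\le\theta_* .
$$
Observability implies detectability, so Theorem 1 applies. ∎

## Appendix D: Proof of Proposition 1

**Part (i).** We recall the definitions of [6] for $V=I$. Consider the recursion $x_{k+1}=Ax_k+W^{1/2}\omega_k$ with $x_0=\xi$. Stack $\mathbf x=(x_{N-1},\dots,x_0)$ and $\omega=(\omega_{N-1},\dots,\omega_0)$, and define $\mathcal O^R$ and $\mathcal L$ by $\mathbf x=\mathcal O^R\xi+\mathcal L\omega$. Put
$$
\mathcal O=(I_N\otimes C)\mathcal O^R,\qquad \mathcal H=(I_N\otimes C)\mathcal L,\qquad \mathcal M=I+\mathcal H^\top\mathcal H,
$$
$$
\Omega_N=\mathcal O^\top(I+\mathcal H\mathcal H^\top)^{-1}\mathcal O,\qquad
\mathcal J=\mathcal O^R-\mathcal L\mathcal H^\top(I+\mathcal H\mathcal H^\top)^{-1}\mathcal O .
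$$
The quantities used in [6], where $\Omega(\phi)$ is written $\Omega_{\phi I}$, are
$$
\tilde\phi_N=\frac1{\lambda_{\max}(\mathcal L\mathcal M^{-1}\mathcal L^\top)},\qquad
\Omega(\phi)=\Omega_N+\mathcal J^\top\big(\mathcal L\mathcal M^{-1}\mathcal L^\top-\phi^{-1}I\big)^{-1}\mathcal J .
$$

Let $E:=|\omega|^2+\sum_{k<N}|Cx_k|^2$. The substitution $u=\omega+\mathcal H^\top(I+\mathcal H\mathcal H^\top)^{-1}\mathcal O\xi$ gives
$$
E=\xi^\top\Omega_N\xi+u^\top\mathcal Mu,\qquad \mathbf x=\mathcal J\xi+\mathcal Lu .
$$
So $1/\tilde\phi_N$ is the maximum of $|\mathbf x|^2/E$ over $\xi=0$ and $\omega\ne0$. For $0<\phi<\tilde\phi_N$, minimizing over $u$ and applying the matrix inversion lemma gives
$$
\xi^\top\Omega(\phi)\xi=\min_\omega\big(E-\phi|\mathbf x|^2\big). \tag{9}
$$

For the system (7), the coordinates satisfy
$$
x_{k+1,1}=8x_{k,2}+\varepsilon\omega_{k,1},\qquad x_{k+1,2}=\varepsilon\omega_{k,2},\qquad x_{k+1,3}=\omega_{k,3}/\sqrt2 .
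$$
We draw three consequences.

- If $\xi=0$, then $|\mathbf x|^2\le|\omega|^2/2\le E/2$. Hence $\tilde\phi_N\ge2$.
- For any $\xi$, we have $|\mathbf x|^2-x_{0,2}^2\le E$ and $64x_{0,2}^2=(x_{1,1}-\varepsilon\omega_{0,1})^2\le2E$. Thus $E\ge\frac{32}{33}|\mathbf x|^2$. Since $|\mathbf x|\ge|\xi|$, (9) gives $\Omega(\phi)\succ0$ for $0<\phi<32/33$.
- For $\xi=(1,0,0)^\top$ and $\omega=0$, we have $E=|\mathbf x|^2=1$. By (9), $\Omega(\phi)$ is not positive semidefinite for $1<\phi<\tilde\phi_N$.

The search therefore stops in $[32/33,1]$.

For every $q\ge1$, we have $\bar\Sigma_q=\operatorname{diag}(65\varepsilon^2,\varepsilon^2,\frac12)$. If $\phi_N\in[1/2,1]$, then $\phi_N\lambda_{\max}(\bar\Sigma_q)\in[1/4,1/2]$, and
$$
\theta_{\max}\ge\sqrt{1/2}\,\big(\sqrt{4/3}-1\big)>1/10 .
$$

**Part (ii).** Here $J=\operatorname{diag}(j_1,j_2,j_3)=\operatorname{diag}(1,0,100)$. Let $P=\operatorname{diag}(p_1^2,p_2^2,p_3^2)$ with $p_1>0$, $p_2=\varepsilon$ and $p_3=1/\sqrt2$.

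*Every least-favorable matrix is diagonal.* Let $Z$ solve (4), and put $S=ZZ^\top\succ0$. Let $s_i=\sqrt{S_{ii}}$ be the norm of the $i$-th row of $Z$, and put $\tilde Z=\operatorname{diag}(s_1,s_2,s_3)$. Then
$$
\|\tilde Z-P^{1/2}\|^2=\|Z-P^{1/2}\|^2-2\sum_ip_i(s_i-Z_{ii})\le\theta^2 .
$$
With $e_i$ the $i$-th unit vector, we also have
$$
[F(S)]_{ii}\le\big[(S^{-1}+j_ie_ie_i^\top)^{-1}\big]_{ii}=\frac{s_i^2}{1+j_is_i^2}=[F(\tilde Z^2)]_{ii}.
$$
So $\tilde Z$ also solves (4). By Lemma 1, both solutions lie on the boundary of the ball. This forces $Z_{ii}=s_i$ for all $i$, that is, $Z=\tilde Z$.

*The recursion is scalar.* Lemma 1 now gives a number $\mu>0$ such that
$$
d_i:=s_i-p_i=\frac{\mu s_i}{(1+j_is_i^2)^2},\qquad d_1^2+d_2^2+d_3^2=0.01 . \tag{10}
$$
The case $i=2$ reads $(1-\mu)s_2=\varepsilon$, so $\mu<1$. The case $i=3$ then gives $d_3\le10^{-4}s_3^{-3}<10^{-3}$. The next covariance $R(S)$ has the same form as $P$, with $p_1$ replaced by
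$$
p_1^+=\sqrt{64s_2^2+\varepsilon^2}.
$$

*Case 1: $p_1\le2\cdot10^{-4}$.* By (10) and $\mu<1$, we have $p_1\ge s_1^3/(1+s_1^2)$. The right side increases with $s_1$ and exceeds $2\cdot10^{-4}$ at $s_1=0.06$. Hence $d_1<s_1<0.06$, and
$$
d_2^2>0.01-0.0036-10^{-6}>0.07^2 .
$$
Therefore $0.07<s_2\le0.1+\varepsilon$, which gives $p_1^+\in[0.5,0.9]$.

*Case 2: $p_1\in[0.5,0.9]$.* Now $s_1\in[0.5,1]$. On this interval the function $s/(1+s^2)^2$ first increases and then decreases, with endpoint values $0.32$ and $0.25$. By (10), $\mu/4\le d_1\le0.1$, so $\mu\le0.4$. Thus $s_2<2\varepsilon$, which gives $p_1^+<17\varepsilon<2\cdot10^{-4}$.

The initial matrix $P_0=W$ falls under Case 1, so the two cases alternate forever. The stated bounds follow from $[P_t]_{11}=p_1^2$ and $[K_t]_{11}=s_1^2/(1+s_1^2)$. ∎
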